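# Sharp Worst-Case Rates for the Composite Shrinking Projection Method with Periodic Forward Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We first study the shrinking projection method that makes one cut after each sweep through $N$ inverse strongly monotone mappings on a real Hilbert space. For periodic step sizes, we prove that the best constraint residual among the first $n$ iterates has worst-case order, over all dimensions, exactly $n^{-1/4}$ or exactly $n^{-1/2}$. A finite criterion, called resonance, decides between the two. Every schedule of period less than $N$ is slow, including every constant schedule when $N\ge2$, whereas period $N$ can be fast. We then assume an error bound of order $m\ge1$ with a sufficiently large constant $\kappa$. For alternating projections, the best distance to the solution set has exact worst-case order $(1+n/\kappa^4)^{-1/(4m-3)}$. In particular, the method can converge sublinearly on a linearly regular problem in $\ell^2$, although it retains every cut.

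## 1. Introduction

Throughout, $H$ denotes a real Hilbert space, $P_K$ the metric projection onto a nonempty closed convex set $K$, and $d(x,K)$ the distance from $x$ to $K$. A mapping $B:H\to H$ is *1-inverse strongly monotone* (1-ism) if
$$\langle Bx-By,x-y\rangle\ge\|Bx-By\|^2,\qquad \forall x,y\in H. \tag{1}$$
Every inverse strongly monotone mapping becomes 1-ism after multiplication by a positive constant.

Given 1-ism mappings $B_1,\dots,B_N$, consider the problem of finding a point of
$$\Omega:=\bigcap_{i=1}^N \mathrm{VI}(H,B_i)=\bigcap_{i=1}^N B_i^{-1}0,$$
which is assumed nonempty. We measure the violation of the constraints by
$$\rho(x):=\max_{1\le i\le N}\|B_ix\|.$$
If $B_i=I-P_{Q_i}$, this is the convex feasibility problem and $\rho(x)=\max_i d(x,Q_i)$. One sweep through the constraints is the mapping
$$U_n=(I-\lambda_{N,n}B_N)\cdots(I-\lambda_{1,n}B_1),$$
and the associated Mann-type algorithm, which converges weakly, is
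$$x_{n+1}=(1-\omega_n)x_n+\omega_nU_nx_n. \tag{2}$$

In 1968, Haugazeau [2] obtained strong convergence by projecting a fixed point $x_0$ onto the intersection of two half-spaces at each step. Bauschke and Combettes [3] and Nakajo and Takahashi [4] developed this idea. In 2008, Takahashi, Takeuchi, and Kubota [5] introduced the shrinking projection method, which keeps all previous half-spaces.

The paper [1] applies that method to a composition of equilibrium, variational inequality, and fixed point steps. When $C=H$, $\sigma_n=0$, and only the variational inequalities are present, its algorithm (49) becomes
$$\begin{aligned}
&C_1=H,\qquad x_1=x_0,\\
&y_n=(1-\omega_n)x_n+\omega_nU_nx_n,\\
&C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\
&x_{n+1}=P_{C_{n+1}}x_0,
\end{aligned}\tag{3}$$
with $\omega_n=\alpha_n(1-\beta_n)$. Its algorithm (145) becomes (2). Strong convergence of the first and weak convergence of the second are proved in [1, Theorems 23 and 28], without rates.

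For iterations such as (2), the best residual is $O(n^{-1/2})$, and rates under error bounds are known [8, 9]. For Haugazeau's algorithm, Pang [6] proved an $O(1/n)$ rate for the objective value under linear regularity and showed that it is attained for two half-spaces. That example is solved in finitely many steps if the cuts are stored. Zhang, Saha, and Vishwanathan [7] gave lower bounds with full memory for a different algorithm, the cutting plane method for regularized nonsmooth minimization. Neither result addresses the effect of composing several constraints before cutting.

We show that this effect is substantial. The $N$ steps of a sweep can nearly cancel, so that a point with residual $\varepsilon$ yields a cut of depth only $\varepsilon^2$. For constant step sizes and $N\ge2$, algorithm (3) then needs order $\varepsilon^{-4}$ iterations in the worst case, whereas (2) needs $O(\varepsilon^{-2})$. Section 3 identifies exactly which periodic step sizes suffer this loss. Section 4 gives sharp rates under error bounds, using only a hyperplane and one convex set.

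Two ingredients are borrowed. Revealing one new direction per step along a tridiagonal chain goes back to Nemirovski and Yudin [10] and Nesterov [11]. Specifying operators on finitely many points and then extending them is standard in performance estimation [12]. The difficulty here is that the cuts must come from fixed Lipschitz monotone mappings, while old cuts keep becoming inactive. Lemma 5 resolves it.

## 2. Preliminaries

**Definition 1.** Fix $\alpha\in(0,1]$. A *schedule* consists of numbers $\lambda_{i,n}\in[\alpha,2-\alpha]$ and $\omega_n\in[\alpha,1]$.

(i) It is *periodic* with period $P$ if $\lambda_{i,n+P}=\lambda_{i,n}$ for all $i,n$. The sequence $\{\omega_n\}$ need not be periodic.

(ii) It is *resonant* if there are a real Hilbert space $Z$ and 1-ism mappings $R_1,\dots,R_N$ on $Z$ such that $R_i0\ne0$ for some $i$, and yet
$$(I-\lambda_{N,n}R_N)\cdots(I-\lambda_{1,n}R_1)0=0,\qquad\forall n\ge1.$$

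Thus resonance means that all the sweeps can fix a point that violates a constraint. The $R_i$ are not required to have a common zero.

Put $D=d(x_0,\Omega)$. The *worst-case residual* of a schedule is
$$\mathcal E_n:=\sup\ \frac1D\min_{1\le k\le n}\rho(x_k).$$
Here $\{x_k\}$ is generated by (3), and the supremum runs over all $H$, $B_1,\dots,B_N$, and $x_0$ with $\Omega\neq\emptyset$ and $D>0$.

The next lemma is the Kirszbraun–Valentine theorem applied to $I-2B$.

**Lemma 2** (see [13]). *If pairs $(x_k,b_k)\in H\times H$ satisfy $\langle b_k-b_l,x_k-x_l\rangle\ge\|b_k-b_l\|^2$ for all $k,l$, then some 1-ism mapping $B:H\to H$ satisfies $Bx_k=b_k$ for all $k$.*

**Lemma 3.** *Let $B_1,\dots,B_N$ be 1-ism, possibly without a common zero. Put $x^0=x$, $b_i=B_ix^{i-1}$, $x^i=x^{i-1}-\lambda_{i,n}b_i$, and $\|b\|_\infty=\max_i\|b_i\|$. Then*

(i) *$\|x^i-x\|\le2i\rho(x)$, $\ \|b\|_\infty\le2N\rho(x)$, and $\rho(x)\le2N\|b\|_\infty$;*

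(ii) *$\|U_nx-p\|^2\le\|x-p\|^2-\alpha\|b\|_\infty^2$ for every common zero $p$.*

*Proof.* Both $B_i$ and $I-\lambda_{i,n}B_i$ are nonexpansive. Hence $\|x^i-x\|\le\|x^{i-1}-x\|+2\|B_ix\|$ and $\|b_i-B_ix\|\le\|x^{i-1}-x\|$. Together with $\|x^{i-1}-x\|\le2(i-1)\|b\|_\infty$, these inequalities give (i). By (1),
$$\|x^i-p\|^2\le\|x^{i-1}-p\|^2-\lambda_{i,n}(2-\lambda_{i,n})\|b_i\|^2.$$
Summing over $i$ gives (ii). ∎

In particular, the iterates of (2) satisfy
$$d(x_{n+1},\Omega)^2\le d(x_n,\Omega)^2-\frac{\alpha^2}{4N^2}\rho(x_n)^2. \tag{4}$$
Their residuals are therefore square summable for every schedule.

**Lemma 4.** *Let $\{x_n\}$ be generated by (3). Put $\Delta_n=D^2-\|x_n-x_0\|^2$ and $L_0=16N^2/\alpha^2$. Then*
$$\|x_{n+1}-x_n\|^2\le\Delta_n-\Delta_{n+1},\qquad d(x_n,\Omega)^2\le\Delta_n\le2D\,d(x_n,\Omega), \tag{5}$$
$$\|x_n-U_nx_n\|\le\frac2\alpha\|x_{n+1}-x_n\|,\qquad \rho(x_n)^2\le L_0\,d(x_n,\Omega)\,\|x_{n+1}-x_n\|. \tag{6}$$

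*Proof.* Lemma 3(ii) gives $\Omega\subset C_n$. For $z\in C_n$ we have $\|z-x_n\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2$. Take $z=x_{n+1}$ and $z=P_\Omega x_0$, and use $D\le\|x_n-x_0\|+d(x_n,\Omega)$, to obtain (5).

Since $x_{n+1}\in C_{n+1}$, we have $\|y_n-x_n\|\le2\|x_{n+1}-x_n\|$, which gives the first part of (6). Lemma 3 with $p=P_\Omega x_n$ gives
$$\frac{\alpha}{4N^2}\rho(x_n)^2\le2\,d(x_n,\Omega)\|x_n-U_nx_n\|,$$
and the second part follows. ∎

We now construct the cuts used in both lower bounds. Their normals are close to one unit vector $e$. Each is tilted in a new direction, so the next projection can evade the cut by moving sideways. Consecutive tilts are negatively correlated, which will make the data monotone.

Let $E=\ell^2$ and fix a unit vector $e\in E$. Given $a,q\in(0,1/2]$ and numbers $\tau_j\in[a,1/2]$, put
$$\gamma_j=q^3\exp(-\tau_j/a),\qquad j\ge1.$$
Choose unit vectors $u_j\perp e$ such that $\langle u_{j-1},u_j\rangle=-\gamma_j$ for $j\ge2$ and $\langle u_j,u_k\rangle=0$ for $|j-k|\ge2$. They exist because the prescribed Gram matrix is at least $(1-2q^3)I\ge I/2$. Put
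$$w_j=q^2u_j,\qquad g_j=e+w_j,\qquad v_1=w_1+q^2g_1,\qquad v_j=w_j\quad(j\ge2).$$
With $\chi_1=1+q^2$ and $\chi_j=1$ for $j\ge2$, we have
$$e+v_j=\chi_jg_j,\qquad\|g_j\|^2=1+q^4,\qquad\|v_j\|\le3q^2,\qquad0\le\langle v_j,e\rangle\le q^2. \tag{7}$$

**Lemma 5.** *There are $q_0>0$ and $c_0\in(0,1)$, depending only on $a$, with the following property. Let $q\le q_0$, let $s:[0,\infty)\to[0,q^6]$ be nonincreasing and $q^6$-Lipschitz, and let $t_1\ge1$ satisfy $s(t_1)>0$. Starting from $K_1=\{z\in E:\langle e,z\rangle\ge t_1\}$, define*
$$p_j=P_{K_j}0,\quad t_j=\langle e,p_j\rangle,\quad s_j=s(t_j),\quad K_{j+1}=\{z\in K_j:\langle g_j,z-p_j\rangle\ge\eta_j\},$$
*where the $\eta_j$ are any numbers with $|\eta_j-\tau_js_j|\le qs_j$. Then*

(i) *$s_j>0$ and $t_1\le t_j\le\|p_j\|\le t_j+s(\|p_j\|)$;*

(ii) *$\|p_{j+1}\|^2\le\|p_j\|^2+2q^{-4}s_j^2$;*

(iii) *the points $\hat p_j=p_j+s_je$ satisfy $\langle v_j,\hat p_k-\hat p_j\rangle\ge c_0q^3s_j$ whenever $k\ne j$.*

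*Proof.* Assume $2q\le a$, so that $0\le\eta_j\le s_j$. All constants implied by $O(\cdot)$ in this proof are absolute. Each $K_j$ contains $te$ for large $t$, so $p_j$ is well defined.

*Step 1. We bound the multipliers.* The optimality conditions give
$$p_k=\mu_0^ke+\sum_{1\le j<k}\mu_j^kg_j,$$
where the multipliers are nonnegative and vanish on inactive constraints. Their sum is $t_k$. Put $\nu_j^k=q^4\mu_j^k$ for $1\le j<k$, and $\nu_j^k=0$ otherwise. Then
$$\langle w_j,p_k\rangle=\nu_j^k-\gamma_j\nu_{j-1}^k-\gamma_{j+1}\nu_{j+1}^k. \tag{8}$$
In particular,
$$\langle w_j,p_k\rangle=0\quad(k<j),\qquad\langle w_j,p_j\rangle=-\gamma_j\nu_{j-1}^j. \tag{9}$$
The $j$th cut therefore reads $\langle g_j,z\rangle\ge\pi_j$, where $\pi_j=t_j-\gamma_j\nu_{j-1}^j+\eta_j$. Put $\pi_0=t_1$.

The function $t+s(t)$ is nondecreasing, and $t_j\le\|p_j\|\le\|p_k\|$ for $j\le k$. Thus $\pi_j\le\|p_k\|+s(\|p_k\|)$ for $0\le j<k$, and
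$$\|p_k\|^2=\sum_{j=0}^{k-1}\mu_j^k\pi_j\le t_k\big(\|p_k\|+s(\|p_k\|)\big).$$
This gives $\|p_k\|-t_k\le s(\|p_k\|)\le s_k$, and hence
$$\|p_k-t_ke\|^2\le2t_ks_k,\qquad\pi_j-t_k\le2s_k\quad(j<k). \tag{10}$$
If $\nu_j^k>0$, the $j$th cut is active, and (8) becomes
$$\nu_j^k=\pi_j-t_k+\gamma_j\nu_{j-1}^k+\gamma_{j+1}\nu_{j+1}^k. \tag{11}$$
Applying (10) and (11) to the largest $\nu_j^k$, we obtain
$$\nu_j^k\le4s_k,\qquad\forall j,k. \tag{12}$$

*Step 2. We prove (i) and (ii).* Let $u_j'$ be the component of $u_j$ orthogonal to $u_1,\dots,u_{j-1}$. The bound on the Gram matrix gives $\|u_j'\|^2\ge1/2$. This vector is orthogonal to $e$, to $p_j$, and to all earlier normals. Hence
$$p_j+\frac{\eta_j}{q^2\|u_j'\|^2}\,u_j'\in K_{j+1},$$
which proves (ii).

Since $\langle p_j,p_{j+1}-p_j\rangle\ge0$, (ii) implies
$$\|p_{j+1}-p_j\|\le\sqrt2\,q^{-2}s_j,\qquad0\le\langle p_j,p_{j+1}-p_j\rangle\le q^{-4}s_j^2.$$
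Splitting the inner product along $e$ and $e^\perp$ and using (10), we get
$$t_j|t_{j+1}-t_j|\le q^{-4}s_j^2+2\sqrt{t_j}\,q^{-2}s_j^{3/2}.$$
Because $t_j\ge t_1\ge1$ and $s_j\le q^6$, it follows that
$$|t_{j+1}-t_j|\le3qs_j,\qquad|s_{j+1}-s_j|\le3q^7s_j. \tag{13}$$
Thus every $s_j$ is positive, which completes (i).

*Step 3. We prove (iii) for $j\ge2$.* Here $v_j=w_j\perp e$, so we must estimate $\langle w_j,p_k-p_j\rangle$. By (12) and (13),
$$\pi_l=t_j+(\tau_l+O(q))s_j,\qquad l=j\pm1. \tag{14}$$
The point $p_j$ satisfies cut $j-1$. By (8),
$$\nu_{j-1}^j\ge\langle w_{j-1},p_j\rangle\ge\pi_{j-1}-t_j\ge(\tau_{j-1}-O(q))s_j. \tag{15}$$
There are three cases.

If $k<j$, then (9) and (15) give $\langle w_j,p_k-p_j\rangle\ge\gamma_j(a-O(q))s_j$.

If $k>j$ and $t_k-t_j\le(\tau_j-2q)s_j$, then cut $j$ gives
$$\langle w_j,p_k-p_j\rangle\ge\eta_j-(t_k-t_j)\ge qs_j.$$

Finally, let $k>j$ and $t_k-t_j>(\tau_j-2q)s_j$. Then $s_k\le s_j$. By (11), (12), and (14),
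$$\nu_l^k\le\big((\tau_l-\tau_j)_++O(q)\big)s_j,\qquad l=j\pm1.$$
Combining this with (8), (9), and (15) yields
$$\langle w_j,p_k-p_j\rangle\ge\Big(\gamma_j\min\{\tau_{j-1},\tau_j\}-\gamma_{j+1}(\tau_{j+1}-\tau_j)_+-O(q^4)\Big)s_j.$$
Since $\xi\exp(-\xi/a)\le a/2$ for $\xi\ge0$, we have $\gamma_{j+1}(\tau_{j+1}-\tau_j)_+\le a\gamma_j/2$. The right side is therefore at least $(a\gamma_j/2-O(q^4))s_j$.

In all three cases, (iii) holds for small $q$ with $c_0=(a/4)\exp(-1/(2a))$.

*Step 4. We prove (iii) for $j=1$.* Let $k\ge2$. We have $0\le s_1-s_k\le(t_k-t_1)/2$. Also, $\langle w_1,p_k\rangle\ge-4q^3s_1$ by (8) and (12). Hence
$$\begin{aligned}
\langle v_1,\hat p_k-\hat p_1\rangle&=q^2(t_k-t_1+s_k-s_1)+(1+q^2)\langle w_1,p_k\rangle\\
&\ge\frac{q^2}2\langle g_1,p_k-p_1\rangle+\Big(1+\frac{q^2}2\Big)\langle w_1,p_k\rangle\\
&\ge\Big(\frac{aq^2}4-8q^3\Big)s_1.
\end{aligned}$$
This is at least $c_0q^3s_1$ for small $q$. ∎

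## 3. Dichotomy Theorem

This section determines the order of $\mathcal E_n$ for every periodic schedule. The lower bounds do not require periodicity.

**Theorem 6.** *There are $c,L>0$, depending only on $N$ and $\alpha$, such that the following hold for every schedule and every $n\ge1$.*

(i) *Every run of (3) satisfies $\sum_k\rho(x_k)^4\le L^4D^4$, and $cn^{-1/2}\le\mathcal E_n\le Ln^{-1/4}$.*

(ii) *If the schedule is resonant, then $\mathcal E_n\ge cn^{-1/4}$.*

(iii) *If the schedule is periodic and not resonant, there is $L'$, depending on the schedule, such that $\sum_k\rho(x_k)^2\le L'^2D^2$ and $\mathcal E_n\le L'n^{-1/2}$.*

*Thus, for a periodic schedule, $\mathcal E_n$ has exact order $n^{-1/4}$ in the resonant case and $n^{-1/2}$ otherwise.*

*Proof.* The first two steps give the upper bounds, and the last three give the lower bounds.

*Step 1. We prove the upper bounds in (i).* By (5) and (6),
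$$\rho(x_k)^4\le L_0^2D^2(\Delta_k-\Delta_{k+1}).$$
Summation gives both bounds with $L=\sqrt{L_0}$.

*Step 2. We prove (iii).* Let $P$ be the period. We claim that some $L_1$ satisfies
$$\rho(x)\le L_1\max_{1\le k\le P}\|x-U_kx\| \tag{16}$$
for all $H$, all 1-ism mappings $B_i$, and all $x$.

Suppose not. After translation and scaling, there is a sequence of problems with $x=0$, $\rho(0)=1$, and $\max_k\|U_k0\|\to0$. In each problem, consider the $NP$ operator values occurring in the $P$ sweeps from $0$. They are bounded by Lemma 3(i), and their span embeds isometrically in $\mathbf R^{NP}$. Along a subsequence they converge to vectors $r_{i,k}$.

Put $z_k^i=-\sum_{l\le i}\lambda_{l,k}r_{l,k}$. Then $z_k^N=0$ for all $k$, and $\max_i\|r_{i,1}\|\ge1/(2N)$. For each $i$, the pairs $(z_k^{i-1},r_{i,k})$ satisfy the hypothesis of Lemma 2. The resulting mappings $R_i$ do not all vanish at $0$, by Lemma 3(i). Hence the schedule is resonant. This contradiction proves (16).

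For $n\le k<n+P$, nonexpansivity of $U_k$ and (6) give
$$\|x_n-U_kx_n\|\le\|x_k-U_kx_k\|+2\|x_k-x_n\|\le\frac2\alpha\sum_{l=n}^{n+P-1}\|x_{l+1}-x_l\|.$$
By (16) and (5), with $L_2=4PL_1^2/\alpha^2$,
$$\rho(x_n)^2\le L_2(\Delta_n-\Delta_{n+P}). \tag{17}$$
Summation proves (iii).

*Step 3. We construct a slow trajectory.* Fix $n$ and put
$$\Lambda_k=\sum_{i=1}^N\lambda_{i,k},\qquad J=\frac{2N}\alpha,\qquad a=\frac{\alpha^2}8,\qquad\delta=\frac{q^6}{4N\sqrt n}.$$
Here $q\le q_0$ is small in terms of $N$ and $\alpha$ only, and in particular $3Jq\le1$. Take $x_0=0\in E$. We run the last two lines of (3) with the prescribed points
$$y_k=x_k+\omega_k\delta(\Lambda_ke+\lambda_{1,k}\tilde v_k), \tag{18}$$
where the vectors $\tilde v_k$ are chosen as follows.

Initially let $\tilde v_k=qe$. The iterates then move along the ray through $e$, by increments in $[\alpha^2\delta/2,\,2N\delta]$. Stop this phase at the first iterate $x_{n_0+1}=t_1e$ with $t_1\ge1$. Then $t_1\le2$ and $C_{n_0+1}=\{z:\langle e,z\rangle\ge t_1\}$.

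For $k=n_0+j$ with $j\ge1$, use the vectors of Lemma 5 with
$$s\equiv4N\delta,\qquad\tau_j=\frac{\omega_k\Lambda_k\chi_j(1+q^4)}{8N}\in[a,1/2],$$
and put $\tilde v_k=(\Lambda_k/\lambda_{1,k})v_j$. By (7), the cut generated by (18) is
$$\langle g_j,z-x_k\rangle\ge4N\delta\,\tau_j.$$
Therefore $x_{n_0+j}=p_j$. Since $1\le\Lambda_k/\lambda_{1,k}\le J$, we have $\|\tilde v_k\|\le q$ for every $k$. Lemma 5(ii) gives
$$\|x_k\|^2\le4+2q^8\le9,\qquad k\le n. \tag{19}$$

*Step 4. We show that, for all $k,l$,*
$$\langle\tilde v_k,x_l-x_k\rangle+\langle\tilde v_l,x_k-x_l\rangle\ge\delta\|\tilde v_k-\tilde v_l\|^2. \tag{20}$$
Both sides vanish if $k=l$ or $k,l\le n_0$.

If $k,l>n_0$ are distinct, Lemma 5(iii) bounds the left side below by $8Nc_0q^3\delta$, since $s$ is constant. The right side is at most $36J^2q^4\delta$. So (20) holds for small $q$.

Finally, let $k\le n_0<l$ and write $x_k=te$. Then $t_1-t\ge\alpha^2\delta/2$, and the first term in (20) is at least $q(t_1-t)$. By Lemma 5(iii) and (7), the second term is
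$$\langle\tilde v_l,p_1-x_l\rangle-(t_1-t)\langle\tilde v_l,e\rangle\ge-Jq^2(t_1-t).$$
Their sum is at least $q\alpha^2\delta/4$, whereas the right side of (20) is at most $4q^2\delta$. This proves (20) for small $q$.

*Step 5. We construct the mappings.* If the schedule is resonant, take $Z$ and $R_i$ from Definition 1, rescaled so that $\max_i\|R_i0\|=1$. Otherwise take $Z=\{0\}$ and $R_i=0$. Put
$$z_k^0=0,\qquad r_{i,k}=R_iz_k^{i-1},\qquad z_k^i=z_k^{i-1}-\lambda_{i,k}r_{i,k}.$$
Then $z_k^N=0$, and all these vectors have norm at most $2N$ by Lemma 3(i).

In $H=E\oplus Z$, with $\varepsilon=\sqrt\delta/(4N)$, define
$$b_{1,k}=-\delta(e+\tilde v_k)+\varepsilon r_{1,k},\qquad b_{i,k}=-\delta e+\varepsilon r_{i,k}\quad(i\ge2),$$
and put $x_k^i=x_k-\sum_{l\le i}\lambda_{l,k}b_{l,k}$. The $Z$-component of $x_k^i$ is $\varepsilon z_k^i$. We claim that there are 1-ism mappings with
$$B_ix_k^{i-1}=b_{i,k}\quad(k\le n),\qquad B_i(6e)=0. \tag{21}$$

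We check the hypothesis of Lemma 2. For two indices $k,l$ and $i=1$, it follows from (20), because $r_{1,k}=R_10$ is independent of $k$. For $i\ge2$, the difference $b_{i,k}-b_{i,l}$ lies in $Z$, and the inequality follows from (1) for $R_i$.

It remains to compare with the pair $(6e,0)$. By (19), the $E$-components contribute to $\langle b_{i,k},x_k^{i-1}-6e\rangle$ at least $\delta(3-9q)$ if $i=1$, and at least $\delta(3-4N\delta)$ if $i\ge2$. Both are at least $2\delta$. The $Z$-components contribute at least $-(2N\varepsilon)^2=-\delta/4$. Thus
$$\langle b_{i,k},x_k^{i-1}-6e\rangle\ge\frac{7\delta}4\ge4\delta^2+\frac\delta4\ge\|b_{i,k}\|^2.$$
Lemma 2 now gives (21).

Since $z_k^N=0$, these mappings produce exactly the points (18) for $k\le n$. All cut normals lie in $E$, so the first $n$ iterates of (3) are those of Step 3. Moreover, $0<D\le6$ and
$$\rho(x_k)\ge\|b_{1,k}\|\ge\delta/2,\qquad k\le n.$$
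This proves the lower bound in (i). In the resonant case, two applications of Lemma 3(i) give
$$\rho(x_k)\ge\frac{\varepsilon}{2N}\max_i\|r_{i,k}\|\ge\frac{\sqrt\delta}{16N^3},\qquad k\le n,$$
which proves (ii). ∎

**Corollary 7.** (i) *If the vectors $(\lambda_{1,n},\dots,\lambda_{N,n})$ do not span $\mathbf R^N$, then $\mathcal E_n$ has exact order $n^{-1/4}$. This includes every schedule of period less than $N$.*

(ii) *Some schedule of period $N$ has $\mathcal E_n$ of exact order $n^{-1/2}$.*

(iii) *For $N=2$, put $\phi_n=\lambda_{1,n}/\lambda_{2,n}$. The schedule is resonant if and only if*
$$(\phi_k-\phi_l)^2\le(\phi_k-\phi_l)(\lambda_{1,k}-\lambda_{1,l}),\qquad\forall k,l. \tag{22}$$

*Proof.* (i) Choose a nonzero $(r_1,\dots,r_N)$ orthogonal to all the step vectors. The constant mappings $R_i\equiv r_i$ on $\mathbf R$ show resonance.

(ii) For $1\le k\le N$, let all steps equal $1/2$, except that $\lambda_{k,k}=3/4$ for $k\ge2$. Suppose that all $N$ sweeps fix $0$. Sweeps $1$ and $k\ge2$ differ only in their $k$th factor, and the later factors $I-R_i/2$ are injective. In the notation of Step 5, this forces $r_{k,1}=0$. Since $\sum_ir_{i,1}=0$, we also have $r_{1,1}=0$. Hence all $R_i0$ vanish, and the schedule is not resonant.

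(iii) With $r=R_10$, the sweeps fix $0$ exactly when $R_2(-\lambda_{1,k}r)=-\phi_kr$ for all $k$. If $r=0$, then $R_20=0$ too. So resonance requires $r\ne0$, and (1) gives (22). Conversely, if (22) holds, take $R_1\equiv1$ on $\mathbf R$ and obtain $R_2$ from Lemma 2. ∎

In the full algorithm of [1], the factors $G$ and $W_n$ contain parameters that do not vary with $n$. Varying the other steps therefore cannot remove the loss. The next corollary and its proof use the symbols of [1].

**Corollary 8.** *Fix parameters admitted by [1, Theorem 23], with $\sigma_n\equiv0$ and $\sup_n\beta_n<1$. There is $c>0$ such that, for every $n$, some problem satisfying the hypotheses of that theorem has $x_0\notin\Omega$ and*
$$\max\{\|x_k-Gx_k\|,\|x_k-T_1x_k\|\}\ge c\,d(x_0,\Omega)\,n^{-1/4},\qquad1\le k\le n.$$

*Proof.* Apply the construction in Theorem 6(ii) to two mappings, with the constant steps $\nu_2/\zeta_2$ and $2\lambda_1$ and with $\omega_k=\alpha_k(1-\beta_k)$. Call the resulting mappings $B$ and $B'$.

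Take $A_2=B/\zeta_2$, $T_1=I-2B'$, and $K=\frac12\|\cdot\|^2$. Let $S$ and all other $T_j$ be the identity, with $\gamma_k=c_k=0$. Let the bifunctions, $\varphi$, $A$, $A_1$, and the variational inequality operators be zero. Let $C$ be a closed ball containing $6e$ and all the points $x_k^i$ with $k\le n$.

Then $\Omega$ is bounded and contains $6e$, while $\theta_k=0$ and $W_k=I-2\lambda_1B'$. The projections onto $C$ do not affect the first $n$ iterations, which coincide with those of Theorem 6(ii). ∎

**Remark 9.** Theorem 6 supplements [1] in the following respects.

(i) For a periodic schedule, resonance is a semidefinite feasibility problem for the Gram matrix of the $NP$ vectors in Step 2. Thus a finite test on inconsistent problems determines the rate on consistent ones.

(ii) The upper bounds use only Lemma 4, whose proof also applies to the two-half-space method of [4]. For periodic schedules, storing every cut therefore gives no better worst-case order than that method.

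(iii) The loss comes from the position of the cut. In the spirit of the extrapolation in [14], one may use the deeper cut
$$\|y_n-z\|^2\le\|x_n-z\|^2-\alpha\omega_n\|b\|_\infty^2,$$
with $b$ computed from the sweep at $x_n$. It contains $\Omega$ by Lemma 3(ii). Since $\|y_n-x_n\|\le2N\omega_n\|b\|_\infty$, it forces $\|x_{n+1}-x_n\|\ge\alpha\|b\|_\infty/(4N)$. The residuals are then square summable for every schedule.

(iv) The lower bounds use nonlinear mappings in spaces of unrestricted dimension. They make no assertion for linear mappings or for a fixed finite dimension.

## 4. Sublinear Convergence Theorem

The problems in Section 3 depend on the number of iterations. We now obtain a single feasibility problem that is slow at every iteration, even under an error bound. For $m\ge1$ and $\kappa\ge1$, consider the condition
$$d(x,\Omega)^m\le\kappa D^{m-1}\rho(x)\qquad\text{whenever }d(x,\Omega)\le D. \tag{23}$$
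The case $m=1$ is linear regularity. By (4), algorithm (2) started at $x_0$ has relative error at most $\exp(-c(n-1)/\kappa^2)$ if $m=1$, and $O((\kappa^2/n)^{1/(2m-2)})$ if $m>1$; compare [8, 9].

**Theorem 10.** *Let $m\ge1$ and let $\{x_n\}$ be generated by (3).*

(i) *If (23) holds, then for every schedule*
$$\min_{k\le n}d(x_k,\Omega)\le LD\,(1+n/\kappa^4)^{-1/(4m-3)},$$
*where $L$ depends only on $m,N,\alpha$. For a periodic nonresonant schedule, the right side can be replaced by $L'D(1+n/\kappa^2)^{-1/(2m-1)}$, where $L'$ depends only on $m$ and the schedule.*

(ii) *There are $c,\kappa_0>0$, depending only on $m$ and $\alpha$, with the following property. For every $\kappa\ge\kappa_0$ and every $\{\omega_n\}\subset[\alpha,1]$, there are a closed convex set $Q$ and a closed hyperplane $M$ in $\ell^2\oplus\mathbf R$, and a point $x_0\notin\Omega=Q\cap M\ne\emptyset$, such that (23) holds for $B_1=I-P_Q$ and $B_2=I-P_M$, and the iterates with $U_n=P_MP_Q$ satisfy*
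$$d(x_n,\Omega)\ge cD\,(1+n/\kappa^4)^{-1/(4m-3)},\qquad\forall n\ge1.$$

*Proof.* *Step 1. We prove (i).* Scale so that $D=1$, and put $d_k=d(x_k,\Omega)\le1$. We have
$$\Delta_k-\Delta_{k+P}\ge d_k^{r+1}/A. \tag{24}$$
Indeed, (5), (6), and (23) give (24) with $P=1$, $r=4m-3$, and $A=L_0^2\kappa^4$. In the periodic nonresonant case, (17) gives it with $P$ the period, $r=2m-1$, and $A=L_2\kappa^2$.

Since $\Delta_k\le2d_k$, (24) implies
$$\Delta_{k+P}^{-r}\ge\Delta_k^{-r}+\frac1{2^{r+1}A}$$
whenever $\Delta_{k+P}>0$. Thus $\Delta_{1+jP}\le(2^{r+1}A/j)^{1/r}$ for $j\ge1$. Summing (24) over $k=1+lP$ with $j\le l<2j$ gives
$$\min_{k\le2jP}d_k\le(2A/j)^{1/r}.$$
Together with $d_k\le1$, this proves (i).

*Step 2. We set up the example for (ii).* Take $H=E\oplus\mathbf R$, $M=E$, $x_0=0$, and $a=\alpha/2$. Choose $q\le q_0$ small in terms of $m$ and $\alpha$. Put
$$\varepsilon=14^m/\kappa,\qquad\psi(h)=m\varepsilon^2h_+^{2m-1},\qquad\bar s=\psi(4).$$
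Choose $\kappa_0$ so large that $\bar s\le q^6$ and $\psi$ is $q^6$-Lipschitz on $(-\infty,4]$. The constants implied by $O(\cdot)$ below are absolute.

We will construct affine functions $\ell_0,\ell_1,\dots$ on $E$ and set
$$Q_j=\{(\xi,z):z\ge\varepsilon\,(\ell_j(\xi)_+)^m\},\qquad Q=\bigcap_{j\ge0}Q_j.$$
If $\nabla\ell_j=-A_j$, minimizing $\|\xi-x\|^2+\varepsilon^2(\ell_j(\xi)_+)^{2m}$ shows that, for $x\in E$,
$$P_MP_{Q_j}x=x+\mu A_j,\qquad\mu=\psi\big(\ell_j(x)-\mu\|A_j\|^2\big). \tag{25}$$
If $\ell_j$ is the largest of the affine functions at $x+\mu A_j$, then $P_{Q_j}x\in Q$, so $P_Qx=P_{Q_j}x$. We first run (3) using one $Q_j$ at each iteration, and afterwards verify this condition.

*Step 3. We define the trajectory.* Begin with
$$\ell_0(\xi)=(1+q)(3-\langle e,\xi\rangle).$$
At $x=te$ with $0\le t<1$, (25) gives $\psi(1)\le\mu\le\bar s$. The iterates therefore advance along $e$ by increments in $[c_1\bar s,\bar s]$, where $c_1=4^{1-2m}\alpha/2$.

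Let $x_{n_0}=t'e$ and $x_{n_0+1}=t_1e$ satisfy $t'<1\le t_1$. Let $\mu'$ be the value of $\mu$ at $x_{n_0}$, and put
$$\Gamma=t_1-t',\qquad\bar t=t'+(1+q)\mu'+\Gamma/2,\qquad t_*=3+q(3-\bar t)\in[3,4].$$
Then
$$\ell_0(\xi)=t_*-\langle e,\xi\rangle+f_0(\xi),\qquad f_0(\xi)=q(\bar t-\langle e,\xi\rangle).$$
Set $s(t)=\psi(t_*-t)$ and $\tau_j=\omega_{n_0+j}/2$. The arguments of $\psi$ defining $\mu'$ and $s_1=s(t_1)$ differ by $O(\bar s)$. Hence $\mu'=s_1+O(q^6\bar s)$, and for small $q$,
$$t_1+s_1-\bar t=\Gamma/2+O(q\bar s)\in[\Gamma/4,\Gamma]. \tag{26}$$

Continue recursively in the notation of Lemma 5. Given $p_j$, define
$$\ell_j(\xi)=t_*-\langle e,\xi\rangle+f_j(\xi),\qquad f_j(\xi)=c_0q^3s_j-\langle v_j,\xi-\hat p_j\rangle.$$
Thus $A_j=e+v_j$ and $0\le f_j(p_j)\le s_j$. Let $\mu_j$ solve (25) at $p_j$. Then $|\mu_j-s_j|\le q^6(s_j+2\mu_j)$, so
$$\mu_j=(1+O(q^6))s_j.$$
Put $\eta_j=\frac12\omega_{n_0+j}\mu_j\chi_j(1+q^4)$. For small $q$ we have $|\eta_j-\tau_js_j|\le qs_j$, so Lemma 5 applies. In particular, $\mu_j>0$.

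By (7) and (25), the cut produced at $p_j$ using $Q_j$ is exactly $\langle g_j,z-p_j\rangle\ge\eta_j$. Hence $x_{n_0+j}=p_j$ for all $j\ge1$.

*Step 4. We verify that $Q$ produces the same trajectory.* Since $\ell_j-f_j$ is independent of $j$, it suffices to compare the functions $f_j$.

At an iteration $k\le n_0$, the point (25) is $te$ with $t\le\bar t-\Gamma/2$, by monotonicity of $P_{Q_0}$. Lemma 5(iii) gives $f_j(\hat p_1)\le q^3\bar s$ for every $j\ge1$. By (7) and (26),
$$f_j(te)\le q^3\bar s+q^2(t_1+s_1-t)\le q^3\bar s+3q^2(\bar t-t).$$
Since $\bar t-t\ge c_1\bar s/2$, this is at most $q(\bar t-t)=f_0(te)$ for small $q$.

At iteration $n_0+j$, the point (25) is
$$\xi_j=p_j+\mu_j(e+v_j)=\hat p_j+O(q^2s_j).$$
By (7) and Lemma 5(iii),
$$f_j(\xi_j)\ge(c_0q^3-O(q^4))s_j,\qquad f_i(\xi_j)\le O(q^4s_j)\quad(i\ge1,\ i\ne j).$$
Moreover, $t_j+s_j\ge t_1+s_1$. Thus (26) gives $\langle e,\xi_j\rangle\ge\bar t$, that is, $f_0(\xi_j)\le0$. For small $q$, the function $f_j$ is therefore the largest at $\xi_j$, as required.

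*Step 5. We verify (23).* The function $\ell=\sup_{j\ge0}\ell_j$ is finite by Step 4 and the bound $\|A_j\|\le2$. We have $\Omega=\{\xi\in E:\ell(\xi)\le0\}$. Since $\langle A_j,e\rangle\ge1$ for all $j$,
$$\xi+\ell(\xi)_+e\in\Omega,\qquad\forall\xi\in E. \tag{27}$$
Apply (27) at $P_MP_Qx_{n_0}$, which has norm at most $2$ and where $\ell=\ell_0\le4$. This gives $D\le6$. The constraint $\ell_0\le0$ gives $D\ge3$.

Let $x=(\xi,z)$ and $P_Qx=(\xi',z')$. Then $|z|\le\rho(x)$, $\|\xi-\xi'\|\le\rho(x)$, and $\varepsilon(\ell(\xi')_+)^m\le z'\le2\rho(x)$. By (27),
$$d(x,\Omega)\le2\rho(x)+(2\rho(x)/\varepsilon)^{1/m}.$$
If $d(x,\Omega)\le D$, then $\rho(x)\le6$. Since $\varepsilon\le1$, the right side is at most $14(\rho(x)/\varepsilon)^{1/m}$. This proves (23).

*Step 6. We estimate the error.* Put $h_j=t_*-\|p_j\|$. Lemma 5(i) and the Lipschitz bound on $s$ give $0<s_j\le2\psi(h_j)$. In particular, $h_j>0$. By Lemma 5(ii),
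$$0\le h_j-h_{j+1}\le4q^{-4}\psi(h_j)^2=4q^{-4}m^2\varepsilon^4h_j^{4m-2}.$$
Since $\psi(h_j)\le q^6\min\{1,h_j\}$, we also have $h_{j+1}\ge h_j/2$. The mean value theorem yields
$$h_{j+1}^{-(4m-3)}-h_j^{-(4m-3)}\le L_3\kappa^{-4},$$
with $L_3$ depending only on $m$ and $\alpha$. As $h_1\ge1$, we conclude that
$$d(p_j,\Omega)\ge\frac{\ell_j(p_j)}{\|A_j\|}\ge\frac{h_j}2\ge\frac12\,(1+L_3j/\kappa^4)^{-1/(4m-3)}.$$
For $n>n_0$ we have $x_n=p_j$ with $j\le n$. For $n\le n_0$ we have $d(x_n,\Omega)\ge2$. Since $D\le6$, (ii) follows. ∎

**Corollary 11.** *Fix $\{\omega_n\}\subset[\alpha,1]$ and consider (3) with $U_n=P_MP_Q$, where $M$ is a closed hyperplane and $Q$ is a closed convex set meeting it.*

(i) *The worst-case residual over this class has exact order $n^{-1/4}$.*

(ii) *For every $p\in(0,4)$, some problem in this class has $\sum_n\rho(x_n)^p=\infty$.*

*Proof.* For (i), use Theorem 6(i), and then Theorem 10(ii) with $m=1$ and $\kappa=\kappa_0n^{1/4}$. For (ii), choose $m\ge1$ with $p\le4-3/m$ and fix $\kappa=\kappa_0$. By (23), the example has $\rho(x_n)\ge c'n^{-m/(4m-3)}$ for some $c'>0$ and all $n$. ∎

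We end by comparing three algorithms on the same problem.

**Example 12.** Take $\alpha=1/2$, $\omega_n=1/2$, and the sets of Theorem 10(ii) with $m=1$. For sufficiently small $\varepsilon>0$, the number of iterations needed to reach $d(x_n,\Omega)\le\varepsilon D$ is as follows.

| Algorithm | Step sizes $(\lambda_{1,n},\lambda_{2,n})$ | Iterations |
|---|---|---|
| Shrinking projection (3) | $(1,1)$ | $\Theta(\kappa^4/\varepsilon)$ |
| Shrinking projection (3) | $(1,1)$ and $(1,1/2)$ alternately | $O(\kappa^2/\varepsilon)$ |
| Mann-type algorithm (2) | $(1,1)$ | $O(\kappa^2\log(1/\varepsilon))$ |

The first row follows from both parts of Theorem 10. The second follows from Theorem 10(i), because that schedule violates (22). The third follows from (4).

It matters which step is varied. If $\lambda_{2,n}\equiv1$, then (22) holds for every choice of $\{\lambda_{1,n}\}$, and the worst-case residual keeps the order $n^{-1/4}$.
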